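# Event-triggered Port-Hamiltonian Systems with Delays: An Exact Energy-Decay Criterion for Light Damping and Sharper Conditions for Any Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two nonlinear port-Hamiltonian systems coupled through a channel with periodic event-triggering and time-varying delays. Aranda-Escolástico, Colombo, Guinaldo and Visioli gave a sufficient matrix inequality for the stability of this loop. We compute, to first order, the energy that the triggering rule actually injects. Suppose that the damping, the sampling period, the delays and the relative triggering tolerance are proportional to a small parameter, and that the energy has a nondegenerate minimum. We show that the negativity of one time average is sufficient for exponential energy decay and, under a regularity assumption, also necessary. For arbitrary damping we prove a sufficient condition that contains the earlier one and can certify larger thresholds. In particular, the sum $h+\tau_M$ of the period and the maximum delay in the earlier inequality can be replaced by an explicit number $\gamma\le\tau_M+2h/\pi$. No smaller number is valid for all port-Hamiltonian loops and thresholds.

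## I. Introduction

Port-Hamiltonian models describe a physical system by its stored energy, its losses and the ports through which it exchanges power [2]. A power-preserving coupling of two such systems creates no energy, but a coupling through a network can. Stability under delays is studied with Lyapunov–Krasovskii functionals in [3], [4]. Passivity of linear port-Hamiltonian systems with constant delays is treated in [5], [6].

Event-triggered control [7] saves communication by sending a value only when it differs enough from the last one sent. Its periodic form tests this at sampling instants [8], and has been combined with delays for linear [9] and nonlinear [10] systems. The closest work to ours is [1]. Its main theorem proves stability of a port-Hamiltonian loop from a matrix inequality, in which the timing enters through $h+\tau_M$ and the trigger enters as an arbitrary error in a sector. All these conditions are only sufficient. This includes the piecewise quadratic tests of [8], which use more than the sector but concern linear loops without delay.

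This paper makes three contributions.

1. For lightly damped loops with a nondegenerate energy minimum, Theorem 1 bounds the first-order rate of change of the energy under the actual trigger. The bound is exact under a regularity assumption. The trigger acts as a state-dependent delay and, under that assumption, delivers at most half the power that the sector allows.
2. For arbitrary damping, Theorem 2 extends [1, Theorem 1]. It has a smaller timing constant and an additional multiplier for the trigger.
3. Theorem 3 shows that the new constant is the smallest one that can be used in the inequality of [1]. With any smaller constant, the inequality accepts a linear port-Hamiltonian loop that oscillates forever.

Several ideas have precedents. That a hold injects energy like a delay of half a period is classical in haptics [14]. Inter-event times for small thresholds are expanded in [15] for planar linear systems. We use averaging [16] and maximal time averages as in ergodic optimization [17]. The constant $2h/\pi$ for sampling without delay is due to Mirkin [11]. Wirtinger-based bounds with delay appear in [12], [13], and [13] also bounds the integral of our Lemma 2 from the opposite side, without a trigger. Theorem 3 adapts the interpolation idea behind converse small-gain theorems [18] to passive subsystems.

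Section II formulates the problem. Section III contains the results and proofs, Section IV gives two examples, and Section V concludes.

## II. Port-Hamiltonian Systems and Problem Formulation

### A. Port-Hamiltonian systems

For $i=1,2$, let $\Sigma_i$ be the system

$$\dot x_i=(J_i(x_i)-R_i(x_i))\nabla H_i(x_i)+G_i(x_i)u_i,\qquad y_i=G_i(x_i)^\top\nabla H_i(x_i),\tag{1}$$

with $u_i,y_i\in\mathbb R^m$, $J_i=-J_i^\top$ and $R_i\succeq0$. The functions $H_i$ are $C^2$ and the matrices are $C^1$. We write $|x|_S=(x^\top Sx)^{1/2}$.

### B. Problem description

The output $y=y_1$ is sampled with period $h>0$. Given $\Omega\succ0$ and a threshold $\sigma\geq0$, put $s=\sqrt\sigma$. The transmission times are $t_0=0$ and

$$t_{k+1}=\inf\{t\in h\mathbb N:\ t>t_k,\ |y(t_k)-y(t)|_\Omega\ge s|y(t)|_\Omega\}.\tag{2}$$

Packet $k$ arrives at $a_k=t_k+\tau_k$, where $0\le\tau_m\le\tau_k\le\tau_M$. As in [1], packets arrive in order, and delays may exceed $h$. The hold outputs $\hat y=y(t_k)$ on $[a_k,a_{k+1})$, and the coupling is $u_1=-y_2$, $u_2=\hat y$. With $\xi=(x_1,x_2)$ and $\mathcal H=H_1+H_2$, the loop is

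$$\dot\xi=(J-R)\nabla\mathcal H+g\,(\hat y-y),\qquad y=\mathcal G\nabla\mathcal H,\qquad y_2=g^\top\nabla\mathcal H,\tag{3}$$

$$J=\begin{bmatrix}J_1&-G_1G_2^\top\\G_2G_1^\top&J_2\end{bmatrix},\quad R=\begin{bmatrix}R_1&0\\0&R_2\end{bmatrix},\quad g=\begin{bmatrix}0\\G_2\end{bmatrix},\quad\mathcal G=\begin{bmatrix}G_1^\top&0\end{bmatrix}.$$

Thus $\dot{\mathcal H}=y_2^\top(\hat y-y)-d$, where $d=\nabla\mathcal H^\top R\nabla\mathcal H$. The initial data are $\xi(0)$ and a bounded measurable signal $\hat y$ on $[0,a_0)$. Stability is required for all admissible delays.

**Assumption 1.** $\mathcal H(0)=0$ and $\nabla\mathcal H(0)=0$, while $\mathcal H>0$ and $\nabla\mathcal H\ne0$ on a punctured neighborhood of $0$.

Put $\delta_M=h+\tau_M$. Define $\theta(t)=0$ for $t<a_0$, and

$$\theta(t)=\max\{t_k,\ h\lfloor(t-\tau_M)/h\rfloor\},\qquad t\in[a_k,a_{k+1}).\tag{4}$$

Then $t-\delta_M<\theta(t)\le t$. The instant (4) is a sampling instant in $[t_k,t_{k+1})$, so (2) gives the *sector bound*

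$$|\hat y(t)-y(\theta(t))|_\Omega\le s\,|y(\theta(t))|_\Omega,\qquad t\ge a_0.\tag{5}$$

For $P,Q\succ0$, $S=\nabla^2\mathcal H(\xi)$ and $F=(J-R)z+g(\mathcal Gw+e)$, consider the quadratic form

$$q_\delta(z,w,e)=(z+2SPz)^\top F+\delta^2|SF|_Q^2-|w|_Q^2+\sigma|\mathcal G(z+w)|_\Omega^2-|e|_\Omega^2.\tag{6}$$

The matrix $\Xi$ of [1, Theorem 1], evaluated on the vector $(z,z+w,z',e)$, gives $q_{\delta_M}-3|2z+w-2z'|_Q^2$. The hypothesis $\Xi\prec0$ of that theorem is therefore equivalent to $q_{\delta_M}\prec0$.

**Problem statement.** Enlarge the set of parameters $(h,\tau_M,\sigma)$ certified by $q_{\delta_M}\prec0$, and determine how far it can be enlarged.

## III. Control Design

We first prove three lemmas on the channel. We then treat light damping, and finally arbitrary damping.

### A. Technical results

For $v\ne0$, let

$$\mathcal N(y,v)=\{N\in\{1,2,\dots\}:\ (N-1)h|v|_\Omega\le s|y|_\Omega\le Nh|v|_\Omega\}.\tag{7}$$

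This set has one or two elements. Define the *injected power*

$$p(y,v,b)=\max_{\tau\in[\tau_m,\tau_M],\ N\in\mathcal N(y,v)}\Big[-\Big(\tau+\frac{Nh}2\Big)b^\top v\Big]\quad(v\ne0),\tag{8}$$

and $p(y,0,b)=s|y|_\Omega|b|_{\Omega^{-1}}$.

Call $(y,v)$ *regular* if either $v\ne0$ and $\mathcal N(y,v)$ has a single element $N$, or $v=0$ and $sy=0$. We have $|p|\le(\delta_M|v|_\Omega+s|y|_\Omega)|b|_{\Omega^{-1}}$, and $p$ is continuous at regular points. At such points let $p_\tau=-(\tau+Nh/2)b^\top v$, with $p_\tau=0$ if $v=0$.

**Lemma 1.** *Let $\varepsilon_j\to0$. Send Lipschitz signals $y^j$ through channels with parameters $\varepsilon_j(h,\tau_m,\tau_M,s)$, and observe each on any window of length $T$, relabeled $[0,T]$. Suppose that, in $L^\infty(0,T)$, we have $y^j\to y\in C^1$, $\dot y^j\to v=\dot y$ and $b^j\to b$, and that $u^j=(\hat y^j-y^j)/\varepsilon_j$ is bounded.*

*(a) $\limsup_j\int_0^T(b^j)^\top u^j\,dt\le\int_0^Tp(y,v,b)\,dt$.*

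*(b) Suppose also that $(y,v)$ is regular almost everywhere, and that the delays in the window are $\varepsilon_j\bar\tau(t_k)$ for a Lipschitz function $\bar\tau$ with values in $[\tau_m,\tau_M]$. Then the integrals converge to $\int_0^Tp_{\bar\tau}\,dt$.*

*Proof.* Passing to subsequences, assume $u^j\to u$ weakly-$*$. Let $t_*\in(0,T)$ be a Lebesgue point of $u$, with values $y_*,v_*$, and let $I$ be a short interval centered at $t_*$. Write $o(1)$ for terms that vanish when first $j\to\infty$ and then $|I|\to0$.

If $v_*=0$, then (5) gives $|u^j|_\Omega\le s|y_*|_\Omega+o(1)$ on $I$. Hence $|u(t_*)|_\Omega\le s|y_*|_\Omega$.

Let $v_*\ne0$. On $I$ we have $y^j(t)-y^j(t')=(t-t')(v_*+o(1))$. Two samples with no event between them differ by $O(\varepsilon_j)$, so the events cut $I$ into pieces of length $O(\varepsilon_j)$. Write $\ell_k=t_{k+1}-t_k=\varepsilon_jN_kh$ for a complete piece. Applying (2) at $t_{k+1}$ and at the preceding sampling instant gives

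$$(N_k-1)h|v_*|_\Omega-o(1)\le s|y_*|_\Omega\le N_kh|v_*|_\Omega+o(1).$$

The $N_k$ are bounded integers, so $N_k\in\mathcal N(y_*,v_*)$ for small $I$ and large $j$.

On $[a_k,a_{k+1})$ we have $\varepsilon_ju^j=-(t-t_k)(v_*+o(1))$, and

$$\int_{a_k}^{a_{k+1}}(t-t_k)\,dt=\ell_k\Big(\frac{\ell_k}2+\tau_{k+1}\Big)+\frac{\tau_{k+1}^2-\tau_k^2}2 .$$

The last terms telescope to $O(\varepsilon_j^2)$, and the incomplete pieces have length $O(\varepsilon_j)$. So the mean of $u^j$ over $I$ is $-\vartheta v_*+o(1)$, where $\vartheta$ is a convex combination of the numbers $N_kh/2+\tau_{k+1}/\varepsilon_j$.

In both cases $b^\top u\le p$ at $t_*$, which proves (a). In (b) the same computation gives $b^\top u=p_{\bar\tau}$ almost everywhere, for every subsequence. ∎

The delays in (b) keep the packets in order when $\varepsilon_j$ is small. Moreover, $\sup_{\bar\tau}\int p_{\bar\tau}=\int p$, because a maximizing delay in (8) can be approximated in $L^1$ by Lipschitz functions.

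The next lemma retains part of this gain without a limit. For small $s$ and $\mu$, its constant $k_1$ is close to $s/2$, whereas the sector gives $s$.

**Lemma 2.** *Let $s<2$, $\mu>0$, and*

$$k_1=\frac{(1+\mu)s}{2-s},\qquad k_2=2\Big(1+\frac1\mu\Big)\Big(\frac{1+s}{2-s}\sqrt h+\sqrt{\tau_M}\Big)^2 .$$

*If $y$ is Lipschitz on $[0,T]$ and $\hat y=y(0)$ on $[0,a_0)$, then*

$$\int_0^T\dot y^\top\Omega(y-\hat y)\,dt\le\int_0^T\big(k_1|y|_\Omega|\dot y|_\Omega+k_2|\dot y|_\Omega^2\big)dt.\tag{9}$$

*Proof.* Change coordinates so that $\Omega=I$. Keep $y$ constant after $T$, and add a last event at the first sampling instant after $T$. Put

$$c_k=|y(t_{k+1})-y(t_k)|,\quad d_k=\int_{t_{k+1}}^{t_{k+1}+\tau_M}|\dot y|,\quad X=\sum c_k^2,\quad Y=\int|\dot y|^2,\quad A=\int|y||\dot y|.$$

On $[t_k,t_{k+1})$, the error $y-\hat y$ equals $y-y(t_k)$ plus the increments $y(t_{i+1})-y(t_i)$ that have been sent but not received. So the left side of (9) is at most $X/2+\sum c_kd_k$.

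The indices with $t_{k+1}-t_k\le\tau_M$ contribute at most $\int|\dot y(t)|\int_t^{t+2\tau_M}|\dot y|\,dt\le2\tau_MY$ to this sum. For the other indices the intervals defining $d_k$ are disjoint, so they contribute at most $\sqrt{\tau_MXY}$. The left side of (9) is thus at most $\frac12(\sqrt X+2\sqrt{\tau_MY})^2$.

Let $b_k=|y(t_{k+1})-y(t_{k+1}-h)|$, so that $\sum b_k^2\le hY$. By (2) at $t_{k+1}-h$,

$$c_k\le s|y(t_{k+1})|+(1+s)b_k.$$

Measuring arc length backwards from $t_{k+1}$ gives $\int_{t_k}^{t_{k+1}}|y||\dot y|\ge c_k|y(t_{k+1})|-c_k^2/2$. Hence $(1-s/2)X\le sA+(1+s)\sqrt{hXY}$, and so

$$\sqrt X\le\sqrt{\frac{2sA}{2-s}}+\frac{2(1+s)}{2-s}\sqrt{hY}.$$

Substitute this bound and use $(a+b)^2\le(1+\mu)a^2+(1+1/\mu)b^2$. ∎

Write $\tau_M=nh+\tau'$ with $n$ an integer and $0\le\tau'<h$. Let $\gamma=\gamma(h,\tau_M)$ be the largest positive solution of

$$\tan\Big(\frac\pi4+\frac{\tau'}{2\gamma}\Big)-\tan\Big(\frac\pi4-\frac{h-\tau'}{2\gamma}\Big)=\frac1{n+1}.\tag{10}$$

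As $1/\gamma$ grows from $0$, the left side increases from $0$. It reaches $1$ while both angles are still in $[0,\pi/2)$, so the solution exists and its angles lie in this range. For $\tau_M=nh$ one finds $\gamma=h/(2\arctan\frac1{2n+1})$.

**Lemma 3.** *Let $(Kv)(t)=\int_{h\lfloor(t-\tau_M)/h\rfloor}^tv$. There is an $h$-periodic function $\phi$ with $\phi>0$ and $(K\phi)(t)=\gamma\phi(\tau_M-t)$ almost everywhere. Moreover, $\|Kv\|\le\gamma\|v\|$ in $L^2(\mathbb R)$, and $\tau_M+h/2<\gamma\le\tau_M+2h/\pi$.*

*Proof.* On each of $[0,\tau']$ and $[\tau',h)$, let $\phi$ be the multiple of $\cos(\pi/4+(t-t_c)/\gamma)$ with $\phi(\tau')=1$, where $t_c$ is the midpoint of the interval. Extend $\phi$ periodically. Then $\gamma\phi'(t)=-\phi(\tau_M-t)$ inside both intervals. Equation (10) says that $\phi(0)-\phi(h^-)=1/(n+1)$, so integration gives $\int_0^h\phi=\gamma/(n+1)$.

On $(\tau_M,\tau_M+h)$, the continuous functions $\int_0^t\phi$ and $\gamma\phi(\tau_M+h-t)$ have the same derivative. Both tend to $\gamma$ at $t=(n+1)h$. This proves the identity.

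By Cauchy–Schwarz, $(Kv)^2\le K\phi\cdot K(v^2/\phi)$. Tonelli's theorem then gives

$$\int(Kv)^2\le\int\frac{v(x)^2}{\phi(x)}\int_x^{\tau_M+h\lceil x/h\rceil}(K\phi)(t)\,dt\,dx.$$

The inner integral equals $\gamma(K\phi)(\tau_M-x)=\gamma^2\phi(x)$, which proves the norm bound.

Taking $v=1$ on a long interval gives $\gamma^2\ge h^{-1}\int_{\tau_M}^{\tau_M+h}t^2dt>(\tau_M+h/2)^2$. Finally, write $K\phi=\int_{t-\tau_M}^t\phi+\int_0^{t-\tau_M}\phi$ on $(\tau_M,\tau_M+h)$. By the inequalities of Minkowski and Wirtinger, the two terms have norms at most $\tau_M\|\phi\|$ and $(2h/\pi)\|\phi\|$ over one period. Since $\|K\phi\|=\gamma\|\phi\|$ over a period, the upper bound follows. ∎

### B. The exact criterion for light damping

Replace $(R,h,\tau_m,\tau_M,s)$ by $\varepsilon(R,h,\tau_m,\tau_M,s)$ and consider

$$\dot\xi=(J-\varepsilon R+\Delta(t))\nabla\mathcal H+g\,(\hat y-y).\tag{11}$$

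Here $\Delta$ is a *passive perturbation of size $\eta$*: it is measurable, $\|\Delta\|\le\eta$ and $\Delta+\Delta^\top\preceq0$. It models small unmodeled couplings and losses. In this subsection the hold starts with $|\hat y|_\Omega\le|y(0)|_\Omega$ on $[0,a_0)$, for instance at $0$ or at $y(0)$.

**Assumption 2.** $\mathcal D$ is the closure of a bounded component of $\{\mathcal H<c\}$ that contains $0$. On $\mathcal D\setminus\{0\}$ we have $\mathcal H>0$ and $\nabla\mathcal H\ne0$. Also, $\nabla^2\mathcal H(0)\succ0$.

To treat all amplitudes at once, put $\xi=r\zeta$, $\mathcal H^r(\zeta)=r^{-2}\mathcal H(r\zeta)$ and $\mathcal H^0(\zeta)=\frac12\zeta^\top\nabla^2\mathcal H(0)\zeta$. The rule (2) is invariant under this scaling. The function $\mathcal H^r$ and its first two derivatives in $\zeta$ are continuous in $(r,\zeta)$. On $\mathcal D$, the quantities $|\xi|^2$, $|\nabla\mathcal H|^2$ and $\mathcal H$ are comparable. Hence

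$$\mathcal K=\{(r,\zeta):\ r\ge0,\ r\zeta\in\mathcal D,\ \mathcal H^r(\zeta)=1\}$$

is compact. The points with $0<r<\sqrt c$ are dense in it.

A *free motion* is a solution of $\dot\zeta=J(r\zeta)\nabla\mathcal H^r(\zeta)$ in the invariant set $\mathcal K$. It is an orbit of the lossless loop without a network, or of its linearization, normalized to unit energy. Along it, compute $y$, $y_2$ and $d$ with $\nabla\mathcal H^r$, and put $v=\dot y$ and $p=p(y,v,y_2)$. Define

$$\mathcal M(T)=\sup_{\text{free motions}}\int_0^T(p-d)\,dt,\qquad\Lambda=\lim_{T\to\infty}\frac{\mathcal M(T)}T=\inf_{T>0}\frac{\mathcal M(T)}T.\tag{12}$$

The limit exists and equals the infimum because $\mathcal M$ is subadditive and $p-d$ is bounded.

**Assumption 3.** Along every free motion, $(y,v)$ is regular for almost every $t$.

**Remark 1.** Assumption 3 always holds if $\sigma=0$. For scalar ports and analytic data, it holds unless some free motion has a constant nonzero output. Indeed, irregular times are zeros of $v$ or of $sy\pm Nhv$. If one of these functions vanishes identically, then $y$ is constant or exponential, and $y$ is bounded on $\mathbb R$. ⋄

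**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) If $0<\lambda<-\Lambda$, there are $C,\varepsilon_0>0$ with the following property. For $\varepsilon,\eta\le\varepsilon_0$, all delays and all passive perturbations of size $\eta$, every solution of (11) with $\xi(0)\in\mathcal D$ and $\mathcal H(\xi(0))<ce^{-C\varepsilon}$ stays in $\mathcal D$ and satisfies*

$$\mathcal H(\xi(t))\le e^{\varepsilon(C-\lambda t)}\,\mathcal H(\xi(0)),\qquad t\ge0.\tag{13}$$

*Let Assumption 3 hold as well.*

*(ii) Suppose that, for some $C,\lambda>0$, estimate (13) holds for $\Delta=0$, all delays and these initial data, along a sequence $\varepsilon\to0$. Then $\Lambda\le-\lambda$. So such an estimate exists if and only if $\Lambda<0$, and $-\Lambda$ is the supremum of the rates $\lambda$.*

*(iii) If $\Lambda>0$, then for every $\eta>0$ and all small $\varepsilon$ there are delays, a passive perturbation of size $\eta$, and a solution of (11) that stays forever in a compact subset of $\mathcal D\cap\{0<\mathcal H<c\}$. This subset does not depend on $\varepsilon$.*

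*Proof. Step 1: a priori bounds.* Consider a nonzero solution while it stays in $\mathcal D$, with $\varepsilon,\eta\le1$. Let $\bar\xi(t)$ be the maximum of $|\xi|$ over $[\max(0,t-\varepsilon\delta_M),t]$. By (5) and the initial condition on the hold, $|\dot\xi|\le L\bar\xi/2$ for a constant $L$. We take $L>1+\sup_{\mathcal D\setminus\{0\}}|J\nabla\mathcal H|/|\xi|$.

As long as $\bar\xi\le2|\xi|$, we have $|\dot\xi|\le L|\xi|$. This gives $\bar\xi\le e^{L\varepsilon\delta_M}|\xi|<2|\xi|$ for small $\varepsilon$. By continuity, $|\dot\xi|\le L|\xi|$ throughout.

For any curve in $\mathcal D$ with $|\dot\xi|\le L|\xi|$, (5) yields a constant $C_1$ such that

$$|\hat y-y|\le C_1\varepsilon|\xi|,\qquad|y_2^\top(\hat y-y)|+\varepsilon d\le C_1\varepsilon\mathcal H\qquad(t\ge a_0).\tag{14}$$

If the hold starts at $y(0)$, then (14) holds from $t=0$. In every case, $\ln\mathcal H$ increases by at most $O(\varepsilon)$ on $[0,a_0]$.

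*Step 2: passage to the limit.* Take solutions with $\varepsilon_j,\eta_j\to0$, and windows $[T_j,T_j+T]$ on which (14) holds. Put $r_j^2=\mathcal H(\xi^j(T_j))$ and $\zeta^j(t)=\xi^j(T_j+t)/r_j$. By Step 1 the $\zeta^j$ are uniformly bounded, and

$$\dot\zeta^j=J(r_j\zeta^j)\nabla\mathcal H^{r_j}(\zeta^j)+O(\varepsilon_j+\eta_j).$$

A subsequence therefore converges in $L^\infty$, together with its derivatives, to a free motion. The scaled outputs satisfy the hypotheses of Lemma 1. The energy balance gives

$$\frac1{\varepsilon_j}\ln\frac{\mathcal H(\xi^j(T_j+T))}{\mathcal H(\xi^j(T_j))}\le\int_0^T\frac{(y_2^j)^\top u^j-d^j}{\mathcal H^{r_j}(\zeta^j)}\,dt,\tag{15}$$

with equality if $\Delta=0$ on the window. The denominator tends to $1$ uniformly. By Lemma 1, the upper limit of the right side is at most $\mathcal M(T)$. In the setting of Lemma 1(b), its limit is $\int_0^T(p_{\bar\tau}-d)\,dt$.

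*Step 3: proof of (i).* Choose $T$ with $\mathcal M(T)<-\lambda T$. For small $\varepsilon$ and $\eta$, the function $\ln\mathcal H$ drops by at least $\varepsilon\lambda T$ on every window of length $T$ after $a_0$. Otherwise a sequence of exceptions would contradict Step 2.

Add these drops, and bound the initial and final pieces by Step 1. This gives (13) as long as $\xi$ stays in $\mathcal D$. The solution can leave $\mathcal D$ only through $\{\mathcal H=c\}$, which (13) excludes.

*Step 4: proof of (ii).* By Assumption 3 and dominated convergence, $\int_0^T(p-d)\,dt$ depends continuously on the initial point in $\mathcal K$. So for each $T$ there are a free motion with $0<r<\sqrt c$ and a function $\bar\tau$ such that

$$\int_0^T(p_{\bar\tau}-d)\,dt>\mathcal M(T)-1\ge\Lambda T-1.$$

Start (11) at $r\zeta(0)$, with the hold at $y(0)$, $\Delta=0$ and delays $\varepsilon\bar\tau(t_k)$. Step 2 and (13) give $\Lambda T-1\le C-\lambda T$. Now let $T\to\infty$.

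*Step 5: an almost closed orbit that gains energy.* Let $\Lambda>0$ and $\kappa>0$. Partition the bounded range of $\zeta$ into $n_\kappa$ cells of diameter less than $\kappa$. For a large integer $T'$, take a free motion with $\int_0^{T'}(p-d)\,dt>\Lambda T'-1$.

From time $0$, move to the last integer time in $[0,T']$ at which the motion is in the same cell. Advance one time unit, and repeat. This splits $[0,T']$ into at most $n_\kappa$ unit intervals and at most $n_\kappa$ intervals whose end states share a cell. As $T'$ grows, one interval of the second kind carries an arbitrarily large integral.

Shift time so that this interval is $[-1,T]$. By the continuity noted in Step 4, we may take $0<r<\sqrt c$. We obtain

$$|\zeta(T)-\zeta(-1)|<\kappa,\qquad\int_0^T(p_{\bar\tau}-d)\,dt>C_1$$

for some $\bar\tau$. Extend $\bar\tau$ to a Lipschitz function of period $T+1$, and use the delays $\varepsilon\bar\tau(t_k)$.

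*Step 6: proof of (iii).* We work in the scaled variable, start the hold at $y(0)$, and repeat the following cycle of length $T+1$.

First run (11) from $\zeta(0)$ with $\Delta=0$ for time $T$. For small $\varepsilon$, whatever the sampling phase and the past, Step 2 shows that the end point $\zeta'$ satisfies

$$|\zeta'-\zeta(-1)|<\kappa,\qquad C_1\varepsilon\le\ln\mathcal H^r(\zeta')\le C_1T\varepsilon.$$

Next join $\zeta'$ to $\zeta(-1)$ by a path $\psi(t)$, $0\le t\le1$, with $\ln\mathcal H^r(\psi(t))=(1-t)\ln\mathcal H^r(\zeta')$. To construct it, correct the straight segment along $\nabla\mathcal H^r(\zeta(-1))$ using the implicit function theorem. Near $\mathcal K$ the gradients are bounded away from zero and the Hessians are bounded. So for small $\kappa$ the path exists and $|\dot\psi|=O(\kappa)$, uniformly on $\mathcal K$.

Let $\Phi_t$ be the free flow. Prescribe the state $\Phi_t(\psi(t))$ during the last time unit of the cycle. This curve ends at $\zeta(0)$. For small $\kappa$ it obeys the speed bound of Step 1, so (14) remains valid.

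Let $\varrho$ be the residual of this curve in (11) with $\Delta=0$, and let $z=\nabla\mathcal H^r$. Then $|\varrho|=O(\kappa+\varepsilon)$, with a constant independent of $T$. Since $\Phi_t$ preserves energy, (14) gives

$$z^\top\varrho=\tfrac{d}{dt}\mathcal H^r+\varepsilon d-y_2^\top(\hat y-y)\le0.$$

The matrix

$$\Delta=\frac{\varrho z^\top-z\varrho^\top}{|z|^2}+\frac{z^\top\varrho}{|z|^4}\,zz^\top$$

satisfies $\Delta z=\varrho$, $\Delta+\Delta^\top\preceq0$ and $\|\Delta\|\le3|\varrho|/|z|$. Choose first $\kappa$ and then $\varepsilon$ small, so that $\|\Delta\|\le\eta$. The cycles then form a solution of (11) whose energy is always $r^2e^{O(\varepsilon)}$. ∎

**Remark 2.** The number $\varepsilon_0$ comes from a compactness argument and is not explicit. The theorem does not decide asymptotic stability when $\Lambda=0$. When $\Lambda>0$ and $\Delta=0$, it excludes (13) but does not in general assert instability. ⋄

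At regular points, (7) and (8) give

$$p\le\max_{\tau\in\{\tau_m,\tau_M\}}\Big[-\Big(\tau+\frac h2\Big)y_2^\top v\Big]+\frac s2\,|y|_\Omega|y_2|_{\Omega^{-1}}.\tag{16}$$

The sector (5) alone would give $s$ in place of $s/2$. In the polytopic setting of [1], inequality (16) leads to linear matrix inequalities.

**Corollary 1.** *Let Assumptions 1–3 hold, and let $J_i,R_i,G_i$ be constant. Suppose that on $\mathcal D$ the Hessian of $\mathcal H$ lies in the convex hull of $S_1,\dots,S_l$. Then $\Lambda<0$ if there is a symmetric $P$ such that, for all $j$ and both $\tau\in\{\tau_m,\tau_M\}$,*

$$\begin{bmatrix}\frac12(X+X^\top)-R+\frac\sigma4\mathcal G^\top\Omega\mathcal G&g/2\\g^\top/2&-\Omega\end{bmatrix}\prec0,\qquad X=\big(P-(\tau+\tfrac h2)g\mathcal G\big)S_jJ.$$

*Proof.* Along a free motion, $z=\nabla\mathcal H^r$ satisfies $\dot z=SJz$ with $S$ in the polytope, and $v=\mathcal GSJz$. The last term of (16) is at most $(\sigma|y|_\Omega^2+|y_2|_{\Omega^{-1}}^2)/4$. By a Schur complement, $p-d+\frac d{dt}(\frac12z^\top Pz)\le-\kappa|z|^2$ almost everywhere, for some $\kappa>0$. Integrate, using that $|z|$ is bounded above and away from zero on $\mathcal K$. ∎

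### C. Arbitrary damping

We return to (3), with no small parameter and with arbitrary initial data. Put $f=(J-R)\nabla\mathcal H$. Since $y$ depends only on $x_1$, its derivative along (3) is the function $v=Dy\,f$ of the state.

**Theorem 2.** *Let Assumption 1 hold, and write $y=E\chi(\xi)$ with $E$ constant and $\chi\in C^1$. Let $V\in C^1$ and $\alpha\in C^0$ be positive definite, and let $Q\succeq0$ and $\beta_1,\beta_2\ge0$. Take $k_1,k_2$ from Lemma 2 and $k_3>k_2$; if $s\ge2$, omit the term in $\beta_2$. Suppose that for all $\xi$ near $0$ and all $w,e$, with $u=Ew+e$ and $F=f+gu$,*

$$\begin{aligned}\nabla V^\top F&+\gamma^2|D\chi\,F|_Q^2-|w|_Q^2+\beta_1\big(\sigma|y+Ew|_\Omega^2-|e|_\Omega^2\big)\\&+\beta_2\big(v^\top\Omega u+k_1|y|_\Omega|v|_\Omega+k_3|v|_\Omega^2\big)\le-\alpha(\xi).\end{aligned}\tag{17}$$

*Then (3) is asymptotically stable. It is globally asymptotically stable if these hypotheses hold for all $\xi$ and $V$ is radially unbounded.*

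*Proof.* Along a solution, take $w=\chi(\xi(\theta(t)))-\chi(\xi(t))$ and $e=\hat y(t)-y(\theta(t))$. Then $u=\hat y-y$ and $F=\dot\xi$. Integrate (17) over $[0,T]$.

By (4), $|w|_Q\le K(|\dot\chi|_Q\mathbf 1_{[0,T]})$. So Lemma 3 shows that the two terms in $Q$ have a nonnegative total integral. By (5), the bracket after $\beta_1$ is nonnegative for $t\ge a_0$. By Lemma 2, the integral of the bracket after $\beta_2$ is at least

$$\int_0^{\min(a_0,T)}\big(v^\top\Omega e+(k_3-k_2)|v|_\Omega^2\big)dt.$$

Therefore

$$V(\xi(T))+\int_0^T\alpha(\xi)\,dt\le V(\xi(0))+\Big(\beta_1+\frac{\beta_2}{4(k_3-k_2)}\Big)\int_0^{a_0}|\hat y-y(0)|_\Omega^2\,dt.$$

For small initial data, the solution thus stays in a small neighborhood of $0$ on which (17) holds. In the global case, every solution is bounded. In both cases $\dot\xi$ is bounded and $\alpha(\xi)$ is integrable, so $\xi\to0$ by Barbalat's lemma. ∎

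**Corollary 2.** *Under Assumption 1, if $q_\gamma\prec0$ at $\xi=0$, then (3) is asymptotically stable. The stability is global if $q_\gamma\prec0$ at every $\xi$, $G_1$ is constant, and $\mathcal H$ is radially unbounded with $0$ as its only critical point.*

*Proof.* Put $z=\nabla\mathcal H$, $V=\mathcal H+z^\top Pz$, $\beta_1=1$ and $\beta_2=0$. If $G_1$ is constant, take $\chi=z$ and $E=\mathcal G$. The left side of (17) is then $q_\gamma$, whose coefficients are continuous in $\xi$.

In general, take $\chi=(z,(\mathcal G(\xi)-\mathcal G(0))z)$, $E=[\mathcal G(0)\ \ I]$ and the weight $\operatorname{diag}(Q,\kappa I)$. The left side of (17) is a quadratic form in $(z,w_1,w_2,e)$ with continuous coefficients. At $\xi=0$, it reduces to $q_\gamma$ when $w_2=0$, and $\kappa$ enters only through $-\kappa|w_2|^2$. For large $\kappa$ it is negative definite at $\xi=0$, and hence nearby. ∎

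Since $\gamma<\delta_M$ and $q_\delta$ is nondecreasing in $\delta$, Corollary 2 contains [1, Theorem 1]. The extra hypotheses in the global statement are those under which the delayed model and the Lyapunov argument of [1] apply globally. The constant cannot be lowered further.

**Theorem 3.** *Let $h>0$, $\tau_M\ge0$ and $0<\delta<\gamma(h,\tau_M)$. There are a linear port-Hamiltonian system $\Sigma_1=\Sigma_2$, with a scalar port and positive definite energy, a threshold $\sigma>0$, and $P,Q,\Omega\succ0$ such that $q_\delta\prec0$, while (3) with the constant delay $\tau_M$ has arbitrarily small nonzero periodic solutions.*

*Proof.* Write $\tau=\tau_M$ and $\omega_k=2\pi k/h$. We construct the impedance $Z$ of the subsystem, with $Z(i\omega)$ in

$$\mathcal U(\omega)=\{Z\in\mathbb C:\ \operatorname{Re}Z>0,\ |1+Z^2|>\delta|\omega|\}.$$

Squaring maps this set onto the complement of the union of $(-\infty,0]$ and a closed disc centered at $-1$. So $\mathcal U(\omega)$ is open and connected.

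*Step 1: values at multiples of the sampling frequency.* Let $\phi_k$ and $Y_k$ be the Fourier coefficients of $\phi$ and $Y=K\phi$, normalized by $\phi_0=1$. Lemma 3 gives $Y_0=\gamma$ and $|Y_k|=\gamma|\phi_k|$. The function $Y$ has derivative $\phi$ and jumps by $-h$ on $\tau+h\mathbb Z$, so $i\omega_kY_k=\phi_k-e^{-i\omega_k\tau}$. Hence $\ell_k=-\phi_ke^{i\omega_k\tau}$ is nonzero, and $|1+1/\ell_k|=\gamma|\omega_k|$.

Averaging $Y(t)=\int_0^t\phi$ over $[\tau,\tau+h]$ gives

$$\gamma=\tau+\frac h2+\sum_{k\ne0}\frac{\ell_ke^{-i\omega_k\tau}}{i\omega_k}.\tag{18}$$

Choose $A$ so large that, for every $\omega$, the closed unit disc about $A+i\omega$ lies in $\mathcal U(\omega)$. For $0<|k|\le l$, choose $Z_k\in\mathcal U(\omega_k)$ with $Z_k^{-2}$ close to $\ell_k$. For $|k|>l$, put $Z_k=A+i\omega_k$. Let $\Gamma$ be the right side of (18) with $Z_k^{-2}$ in place of $\ell_k$. For large $l$ and close enough approximations, $\operatorname{Re}\Gamma>\delta$.

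*Step 2: the value at a low frequency.* For an integer $N\ge3$, put

$$\nu=\frac{2\pi}{Nh},\qquad\nu_k=\nu+\omega_k,\qquad c_k=e^{-i\nu_k\tau}\,\frac{1-e^{-i\nu h}}{i\nu_kh}.$$

Reset $Z_k=A+i\nu_k$ for $|k|>l$, and define $Z_0^2$ by $1+\sum_kc_kZ_k^{-2}=0$. As $\nu\to0$,

$$c_0=1-i\nu(\tau+h/2)+o(\nu),\qquad\sum_{k\ne0}c_kZ_k^{-2}=i\nu(\Gamma-\tau-h/2)+o(\nu).$$

Thus $Z_0^2=-1+i\nu\Gamma+o(\nu)$. Take the root $Z_0$ with positive real part, and fix $N$ so large that $Z_k\in\mathcal U(\nu_k)$ for all $k$. The numbers $\pm\nu_k$ are distinct.

*Step 3: interpolation.* For $|k|\le l$ there is a polynomial $\psi_k$ with $\psi_k(0)=0$ such that $A+i\nu_k+\psi_k$ maps the closed unit disc into $\mathcal U(\nu_k)$ and maps $1$ to $Z_k$.

To see this, join $A+i\nu_k$ to $Z_k$ by a polynomial path in $\mathcal U(\nu_k)$, parametrized by $[0,1]$. As $a\uparrow1$, the function $\ln(1-ax)/\ln(1-a)$ maps the disc into arbitrarily small neighborhoods of $[0,1]$, and it fixes $0$ and $1$. So does a long Taylor polynomial of it, divided by its value at $1$. Compose this polynomial with the path and subtract $A+i\nu_k$.

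Replace $\psi_0(x)$ by $\psi_0(x)+bx$, where $b\in\mathbb C$, $|b|\le b_0$ and $b_0$ is small. Set

$$W(\lambda)=\sum_{|k|\le l}\psi_k\Big(\frac\mu{\lambda-i\nu_k+\mu}\Big),\qquad Z(\lambda)=\lambda+A+W(\lambda)+\overline{W(\bar\lambda)}.$$

On the imaginary axis, each fraction lies in the closed unit disc. It equals $1$ at $i\nu_k$ and, as $\mu\downarrow0$, tends to $0$ uniformly away from $i\nu_k$. So for small $\mu$ we have $Z(i\omega)\in\mathcal U(\omega)$ for all $\omega$ and $b$.

The function $1+\sum_kc_kZ(i\nu_k)^{-2}$ is continuous in $b$. As $\mu\downarrow0$, it converges uniformly to $c_0((Z_0+b)^{-2}-Z_0^{-2})$, which has winding number one on $|b|=b_0$. We can therefore fix $\mu$ and $b$ so that

$$1+\sum_kc_kZ(i\nu_k)^{-2}=0.\tag{19}$$

The minimum principle for $\operatorname{Re}(Z-\lambda)$ gives $\operatorname{Re}Z>0$ on the closed right half-plane. So $1/Z$ is real rational, stable, strictly proper and positive real. By the positive-real lemma [19], a minimal realization $(A_0,B_0,C_0)$ admits $M\succ0$ with $A_0^\top M+MA_0\preceq0$ and $C_0=B_0^\top M$. This is a system (1) with energy $\frac12x^\top Mx$. Take it as both $\Sigma_1$ and $\Sigma_2$.

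*Step 4: the periodic solution.* The signal equal to $e^{i\nu jh}$ on $[jh+\tau,(j+1)h+\tau)$ has the expansion $\sum c_ke^{i\nu_kt}$. Used as $\hat y$, it produces the steady-state output $y=-\sum c_kZ(i\nu_k)^{-2}e^{i\nu_kt}$. By (19), $y(jh)=e^{i\nu jh}$.

Multiply this solution by $e^i$ and take real parts. The samples $\cos(2\pi j/N+1)$ are periodic, and consecutive ones differ. So for small $\sigma>0$, rule (2) transmits every sample. We obtain a periodic solution of (3), and its nonzero multiples are solutions too.

*Step 5: the matrix inequality.* Since $1+Z^2$ has no zero in the closed right half-plane, the loop without a network is Hurwitz. The transfer function from $u=\hat y-y$ to $\dot y$ is $-\lambda/(1+Z^2)$, and its $H_\infty$ norm is less than $1/\delta$. The strict bounded-real lemma [19], in the coordinates $z=S\xi$, gives $P\succ0$ such that

$$2z^\top PSF+\delta^2|\mathcal GSF|^2-u^2,\qquad F=(J-R)z+gu,$$

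is negative definite in $(z,u)$.

Take $Q=\mathcal G^\top\mathcal G+\kappa I$ with $\kappa>0$ small. For $\sigma=0$, the form $q_\delta-z^\top F$ is then negative definite on $\{e=0\}$. It is negative definite on the whole space once $\Omega$ is large. Multiplying $(P,Q,\Omega)$ by a large number absorbs $z^\top F$. Finally, $q_\delta\prec0$ persists for small $\sigma>0$. ∎

## IV. Examples

Both examples are solved analytically. They have scalar ports and satisfy Assumption 3 by Remark 1.

For comparison, we first bound what $q_{\delta_M}\prec0$ can certify. Let $Z_1,Z_2$ be the impedances of the linearized subsystems. Then $q_{\delta_M}\prec0$ at the origin requires

$$Z_1(i\omega)Z_2(i\omega)+(1+a)(1+b)\ne0\quad\text{for }\omega>0,\ |a|\le\omega\delta_M,\ |b|\le s.\tag{20}$$

Otherwise there is a complex $z\ne0$ with $SF=i\omega z$ for $w=az$ and $e=b(1+a)\mathcal Gz$, and the Hermitian extension of (6) is nonnegative there. In particular, at a crossover frequency $\omega$, the number $\omega\delta_M+s$ must be less than the phase margin.

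### A. Oscillator

Let $\dot x_1=-x_2$, $\dot x_2=-\rho x_2+\hat y$, $y=x_1$, $\mathcal H=|\xi|^2/2$ and $\Omega=1$. The free motions are the time shifts of $\sqrt2(\cos t,\sin t)$, along which $N=\max\{1,\lceil(s/h)|\cot t|\rceil\}$. Averaging (8) gives

$$\Lambda=\tau_M+h\,\Psi(s/h)-\rho,\qquad\Psi(x)=\frac12+\frac1\pi\sum_{j\ge1}\Big(\arctan\frac xj-\frac{jx}{j^2+x^2}\Big).$$

Here $\Psi$ is the mean of $N\sin^2t$, so $x/\pi\le\Psi(x)\le1/2+x/\pi$.

For small $\varepsilon$, the energy decays exponentially if $\Lambda<0$. If $\Lambda>0$, apply Step 2 of the proof of Theorem 1 with $T=2\pi$, $\Delta=0$ and the constant maximal delay. Every free motion gives the limit $2\pi\Lambda$, so the energy grows exponentially. In this example, $\Lambda=0$ is thus the first-order stability boundary of the unperturbed loop.

The phase margin is $\varepsilon\rho+o(\varepsilon)$ at $\omega=1+o(1)$. As $\varepsilon\to0$, the condition of [1] therefore requires $\tau_M+h+s\le\rho$. Theorem 1 applies whenever $\tau_M+h/2+s/\pi<\rho$. The admissible threshold $\sigma$ is larger by a factor of at least $\pi^2$.

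Theorem 2 gives a gain at fixed damping too. For $0<s<1$ and $0<\rho<2$, take

$$\chi=y,\qquad V=\mathcal H+\frac\rho2\Big(\frac\rho2x_1^2-x_1x_2\Big),\qquad\beta_1=\frac\rho{4s},\qquad\beta_2=1.$$

At $w=0$, and without the terms in $\gamma$ and $k_3$, the left side of (17) is

$$-\frac\rho2\big(x_2^2+(1-s)x_1^2\big)-\frac\rho{4s}(e+sx_1)^2+k_1|x_1x_2|.$$

For small $\mu$, this is negative definite if $s/(2-s)<\rho\sqrt{1-s}$. Then (17) holds globally when $Q$ is large and $h$, $\tau_M$ and $k_3$ are small. For $\rho=0.1$, this certifies $\sigma=0.0256$. By (20) with $\omega=1$ and $a=0$, the condition of [1] requires $\sigma<0.01$, however small $h$ and $\tau_M$ are.

### B. Pendulum

The benchmark of [1] has $H_1=\frac12\dot q^2+1-\cos q$, $y=\dot q$, $H_2=\frac32x_2^2$ and $d=0.1y^2+y_2^2$. We scale its damping by $\varepsilon$ as in (11), and take any level $c<2$, the energy of the upright position.

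Along a free motion, $\dot y_2=3y$ and $\dot v=-(3+\cos q)y$, where $q$ is the unscaled angle. Let $\langle\cdot\rangle$ denote a limit of time averages over intervals of diverging length. Put $Y^2=\langle y^2\rangle$ and $B^2=\langle y_2^2\rangle$. Integration by parts gives

$$\langle v^2\rangle\le4Y^2,\qquad3Y^2=\langle-y_2v\rangle\le2BY.$$

Thus $B\ge3Y/2$, and so $\langle d\rangle\ge\frac{47}{30}BY$. By (16), $\langle p\rangle\le2(\tau_M+h/2+s/4)BY$. Since $c<2$, the function $y^2+y_2^2+v^2$ is bounded away from zero on $\mathcal K$, and hence so is $\langle d\rangle$. Therefore $\Lambda<0$ whenever

$$\tau_M+\frac h2+\frac{\sqrt\sigma}4<\frac{47}{60}.\tag{21}$$

For $\sigma=0$ this condition is also necessary for $\Lambda<0$, as the linearized motion of frequency $2$ shows.

The phase margin is $\frac{47}{30}\varepsilon+o(\varepsilon)$ at $\omega=2+o(1)$. As $\varepsilon\to0$, the condition of [1] therefore requires $\tau_M+h+\sqrt\sigma/2\le47/60$, even for local stability. Compared with this bound, (21) doubles the sampling period and quadruples the threshold at the same time, on every energy region below the upright position.

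## V. Conclusions

To first order, a periodic relative trigger acts on a port-Hamiltonian loop as a state-dependent delay. For lightly damped loops with a nondegenerate energy minimum, this gives a criterion for exponential energy decay that is exact under Assumption 3. For arbitrary damping, we extended the condition of [1] by a multiplier for the trigger and found the smallest timing constant for which that condition remains valid.

It remains open to find a useful explicit value of $\varepsilon_0$ in Theorem 1, and an exact criterion for a given loop with strong damping.

## References

[1] E. Aranda-Escolástico, L. J. Colombo, M. Guinaldo and A. Visioli, "Event-triggered control of port-Hamiltonian systems under time-delay communication," arXiv:2207.06327, 2022.

[2] A. van der Schaft and D. Jeltsema, "Port-Hamiltonian systems theory: An introductory overview," *Found. Trends Syst. Control*, 2014.

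[3] C.-Y. Kao and R. Pasumarthy, "Stability analysis of interconnected Hamiltonian systems under time delays," *IET Control Theory Appl.*, 2012.

[4] J. Schiffer, E. Fridman, R. Ortega and J. Raisch, "Stability of a class of delayed port-Hamiltonian systems with application to microgrids with distributed rotational and electronic generation," *Automatica*, 2016.

[5] T. Breiten, D. Hinsen and B. Unger, "Towards a modeling class for port-Hamiltonian systems with time-delay," arXiv:2211.10687, 2022.

[6] I. El Haskouki and H. Gernandt, "Delay-dependent passivity and stability of linear port-Hamiltonian systems," arXiv:2606.13897, 2026.

[7] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, 2007.

[8] W. P. M. H. Heemels, M. C. F. Donkers and A. R. Teel, "Periodic event-triggered control for linear systems," *IEEE Trans. Autom. Control*, 2013.

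[9] D. Yue, E. Tian and Q.-L. Han, "A delay system method for designing event-triggered controllers of networked control systems," *IEEE Trans. Autom. Control*, 2013.

[10] H. Yu and T. Chen, "Periodic event-triggered networked control systems subject to large transmission delays," arXiv:2106.15806, 2021.

[11] L. Mirkin, "Some remarks on the use of time-varying delay to model sample-and-hold circuits," *IEEE Trans. Autom. Control*, 2007.

[12] K. Liu and E. Fridman, "Wirtinger's inequality and Lyapunov-based sampled-data stabilization," *Automatica*, 2012.

[13] M. Cantoni, C.-Y. Kao and M. A. Fabbro, "Integral quadratic constraints for asynchronous sample-and-hold links," arXiv:1912.10323, 2019.

[14] J. E. Colgate and G. G. Schenkel, "Passivity of a class of sampled-data systems: Application to haptic interfaces," *J. Robotic Syst.*, 1997.

[15] R. Postoyan, R. G. Sanfelice and W. P. M. H. Heemels, "Explaining the 'mystery' of periodicity in inter-transmission times in two-dimensional event-triggered controlled systems," *IEEE Trans. Autom. Control*, 2023.

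[16] J. A. Sanders, F. Verhulst and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, Springer, 2007.

[17] O. Jenkinson, "Ergodic optimization in dynamical systems," *Ergodic Theory Dynam. Systems*, 2019.

[18] K. Zhou, J. C. Doyle and K. Glover, *Robust and Optimal Control*, Prentice Hall, 1996.

[19] S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*, SIAM, 1994.
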